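# The Exact Sample Complexity of Private Mean Estimation for Every Tail Function

Claude

*Autonomous unpublished manuscript*

***Abstract*—Yang, Xu and Gu bounded the sample complexity of differentially private mean estimation in terms of a tail function of the population. We determine this sample complexity for every tail function and every privacy level, including its leading constant at high accuracy and high confidence. It is the larger of an explicit convex conjugate and a term for the range of the mean. The result needs no moment beyond the first and holds in every finite-dimensional normed space. On the real line, one algorithm attains the leading constant without knowing the tail function as the privacy parameter tends to zero. For every fixed privacy parameter, such adaptation is impossible.**

***Index Terms*—Differential privacy, mean estimation, heavy tails, exact constants, adaptation.**

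## I. Introduction

How many independent samples are needed to estimate a mean to accuracy α with failure probability β? The answer depends on the tail of the population. It depends on the tail more strongly when the samples are confidential, because the estimator must then limit the influence of every observation. We use the standard notion of confidentiality.

**Definition 1 (Pure differential privacy [2]).** A randomized algorithm $M$ is ε-DP if $\mathbb P[M(x)\in S]\le e^{\varepsilon}\mathbb P[M(x')\in S]$ for every measurable $S$ and all datasets $x,x'$ of the same size that differ in one entry.

Early work treated Gaussian populations [3] and bounded moments [4], [5]. High-probability lower bounds under moment conditions appear in [6]. Yang, Xu and Gu [1] unified these settings through the tail function $G(t)=\mathbb E(|X-\mu|-t)_+$ and its inverse $T$. Table I lists the resulting bounds when $|\mu|\le R$.

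**TABLE I. Earlier sample complexities on the real line**

| Assumption | Sample complexity | Reference |
|---|---|---|
| Gaussian, constant β | $\widetilde O\big(\frac1{\alpha^2}+\frac1{\varepsilon\alpha}+\frac{\log R}{\varepsilon}\big)$ | [3] |
| Bounded $k$-th moment, $k\ge2$, constant β | $\Theta\big(\frac1{\alpha^2}+\frac1{\varepsilon\alpha^{k/(k-1)}}+\frac{\log R}{\varepsilon}\big)$ | [5] |
| Known $T$ and a moment of order above one | $O\big(\log\frac1\beta\,\big(\frac1{\alpha^2}+\frac{T(\alpha)}{\varepsilon\alpha}+\frac{\log R}{\varepsilon}\big)\big)$ | [1, Thm. 1] |

The estimators of [7], [8] adapt to unknown tails, with logarithmic losses. Under Gaussian differential privacy, [9] recovers the nonprivate leading constant for light tails when the cost of privacy is of lower order. Without privacy, sharp constants are known for finite variance [10], [11] and, by convex analysis, for other moment classes [12]. Arbitrary integrable distributions are treated up to constants in [13]. For two simple hypotheses, clipped likelihood ratios give private tests that are optimal up to constants [14] and asymptotically optimal private e-values [15].

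These results leave open the best possible bound in the framework of [1]. What is the exact cost of private estimation for a given tail function, and must that function be known?

## II. Informal Statement of Results

Fix any norm on $\mathbb R^d$. Let $Z\ge0$ have mean $\sigma\in(0,\infty)$, and put $G(t)=\mathbb E(Z-t)_+$. Let $\mathcal P(G,R)$ contain all distributions whose mean μ satisfies

$$\|\mu\|\le R,\qquad \mathbb E(\|X-\mu\|-t)_+\le G(t)\quad\text{for all }t\ge0 .$$

For $d=1$ this is the tail information used in [1]. An algorithm is $(\alpha,\beta)$-accurate if $\mathbb P(\|\hat\mu-\mu\|>\alpha)\le\beta$ throughout this class. Let $n^*$ be the smallest sample size of such an ε-DP algorithm. We always assume $R\ge2\alpha$ and $\beta<1/2$.

Put $\ell=\log(1/\beta)$ and $b=1-e^{-\varepsilon/2}$, and define

$$\Phi(y)=\max\Big\{\sqrt{1+y^2}-1,\ y-b\Big\},\qquad I(\alpha)=\sup_{\lambda\ge0}\big\{\lambda\alpha-\mathbb E\Phi(\lambda Z)\big\}.$$

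Our main result identifies $n^*$ with

$$N(\alpha)=\max\left\{\frac{\log(1/\beta)}{I(\alpha)},\ \frac{d\log(R/\alpha)}{\varepsilon}\right\}.$$

More precisely, once $\alpha/\sigma$ and $d/\ell$ are below an absolute constant,

$$(1-\zeta)\,N\big((1+\zeta)\alpha\big)\le n^*\le(1+\zeta)\,N\big((1-\zeta)\alpha\big),\qquad \zeta=O\Big((\alpha/\sigma)^{1/8}+\sqrt{d/\ell}\Big).\tag{1}$$

The implied constant is absolute, so (1) is uniform in $G$, ε, $R$ and the norm. In particular, the cost of locating the data and the cost of estimating their mean do not add. To first order, only the larger is paid.

Not knowing $G$ costs at most a factor $2+o(1)$ in accuracy. For $d=1$ it costs nothing to first order when $\varepsilon\to0$, and it has a strictly positive cost for every fixed ε.

We use several established ideas: Catoni's exponential bounds for influence functions [10], radial truncation [21], clipped likelihood ratios [16], [14], duality between estimation and two-point testing [17], [12], norm-shaped noise and packing bounds [18], and the exponential mechanism [19]. The new parts are the matching bounds for arbitrary $G$, a range selection that shares its privacy budget with the estimator, and the adaptation results.

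## III. Optimal Private Mean Estimation for General Tails

All proofs are in the supplementary material below. Write $s=\sinh(\varepsilon/2)$, so that $b\le\varepsilon/2\le s$. The influence function is

$$\psi(y)=\min\{\operatorname{arsinh}y,\ \varepsilon/2\}\quad(y\ge0),\qquad \Psi(x)=\psi(\|x\|)\frac{x}{\|x\|},\quad\Psi(0)=0 .$$

For $0<\alpha<\sigma$, let $T(\alpha)$ solve $G(t)=\alpha$, and put

$$H(\alpha)=\max\left\{\frac{\mathbb E\min\{Z,T(\alpha)\}^2}{\alpha^2},\ \frac{T(\alpha)}{\varepsilon\alpha}\right\}.$$

### A. Technical Lemmas

**Lemma 1 (Influence and rate functions).**

1. For every $x$ and every linear functional $f$ of norm at most one, $e^{f(\Psi(x))}\le1+f(x)+\Phi(\|x\|)$.
2. On $\mathcal P(G,R)$, we have $\mathbb E\Phi(\lambda\|X-\mu\|)\le\mathbb E\Phi(\lambda Z)$ for all $\lambda\ge0$.
3. $I$ is convex and nondecreasing, and $I(\alpha)\le b\alpha/\sigma$ for $\alpha\le\sigma$. Replacing ε by $\kappa\varepsilon$, where $0<\kappa\le1$, multiplies each of $b$ and $I$ by at least κ.
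4. For $0<\alpha<\sigma$, we have $H(\alpha)\le1/I(\alpha)\le4H(\alpha/2)$.

Let $0<\eta\le\eta_0$, where $\eta_0$ is a small absolute constant, and let $L\ge d$. For a sample of size $n$, set

$$n_1=\lceil\eta n\rceil,\quad n_2=n-n_1,\quad r=\frac L{n_2},\quad \rho=\frac{2b\alpha}{\eta r},\quad J(u)=u\big(\mathbb E\Phi(Z/u)+r\big).$$

The next two lemmas concern a population in $\mathcal P(G,R)$ and assume

$$r<I(\alpha),\qquad r\le\eta^8b,\qquad(1-8\eta)\varepsilon n\ge d\log(R/\alpha).\tag{2}$$

The first condition provides $u_0>0$ with $J(u_0)\le\alpha$. Necessarily $u_0\le\alpha/r$.

Let $W_1,W_2$ be independent with density proportional to $e^{-\|w\|}$. Let Π be radial projection onto the centered ball of radius $4\rho$. For a fixed center $c$, define

$$\tilde\mu=c+\frac1{n_1}\sum_{i\le n_1}\Pi(X_i-c)+\frac{8\rho}{\varepsilon n_1}W_1.\tag{3}$$

**Lemma 2 (Pilot estimate).** We have $\mathbb P(\|X-\mu\|>\rho)\le\eta$ and $J(\alpha/r)\le2\alpha$. If $\|c-\mu\|\le3\rho$, then $\|\tilde\mu-\mu\|\le\alpha/\eta^3$ except with probability $2\cdot5^de^{-L}$. Given such a $\tilde\mu$, a fresh observation $Y=X-\tilde\mu$ satisfies

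$$\frac{\mathbb E\Phi(\lambda\|Y\|)+r}{\lambda}\le J(u)+3\eta\alpha\quad\text{whenever }u>0\text{ and }\frac{\eta\alpha}r\le\frac1\lambda-u\le\frac{2\eta\alpha}r.\tag{4}$$

It remains to choose $c$. Dividing the samples or the privacy budget between this choice and the estimate would add their costs. We instead use weights that change quickly only at centers where the estimator is never run.

Let $\mathcal N$ be a maximal ρ-separated subset of the centered ball of radius $R$. Let Θ be a maximal $\eta\alpha$-separated subset of the centered ball of radius $4\rho$. Put $m=2\eta n$, $\gamma=e^{-\eta\varepsilon m}$, $o_c=\#\{i\le n:\|X_i-c\|>2\rho\}$, and

$$A(o)=\big(e^{-\eta\varepsilon(o-m)_+}-\gamma\big)_+,\qquad B(o)=e^{-L-\varepsilon(o-3m)_+}.$$

Given algorithms $M_c$ with values in $c+\Theta$, the procedure **Select** takes one of the following actions, with probability proportional to its weight:

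- for $c\in\mathcal N$, run $M_c$ on the whole sample, with weight $A(o_c)$;
- for $c\in\mathcal N$, return a uniform element of $c+\Theta$, with weight $B(o_c)$;
- return 0, with weight $w_0=2\cdot5^de^{-L}/\eta$.

**Lemma 3 (Range selection).** If every $M_c$ is $\varepsilon_1$-DP, where $\varepsilon_1\ge\varepsilon$, then Select is $(\varepsilon_1+2\eta\varepsilon)$-DP. Suppose also that $M_c$ has error above $\alpha_1$ with probability at most $\beta_1$ whenever $\|c-\mu\|\le3\rho$. Then Select has error above $\alpha_1$ with probability at most $7^d(\beta_1+9e^{-L}/\eta)$.

### B. The Algorithm

> **Algorithm 1.** Input: $X_1,\dots,X_n$ and parameters $\alpha,\varepsilon,R,\eta,L,u$.
>
> Set $1/\lambda=u+\eta\alpha/r$. Run Select with $M_c$ defined as follows.
>
> 1. Compute $\tilde\mu$ by (3).
> 2. Compute $\displaystyle\hat\theta=\tilde\mu+\frac1{\lambda n_2}\Big(\sum_{i>n_1}\Psi\big(\lambda(X_i-\tilde\mu)\big)+W_2\Big)$.
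> 3. Return a point of $c+\Theta$ nearest to $\hat\theta$.

The tail function enters only through $u$. For $d=1$ the nets can be regular grids, and all but at most $5n$ centers have $o_c=n$, so they need not be enumerated. In higher dimension the running time can be exponential in $d$.

**Theorem 1 (Upper bound).** There is an absolute constant $C$ with the following property. Let $0<\eta\le\eta_0$ and $L=\ell+3d\log(1/\eta)$, and suppose that

$$n\ge(1+C\eta)\max\left\{\frac L{I(\alpha)},\ \frac{d\log(R/\alpha)}\varepsilon,\ \frac L{\eta^8b}\right\}.\tag{5}$$

Then Algorithm 1, run with $\varepsilon/(1+2\eta)$ in place of ε, is ε-DP. With $u=u_0$ it is $((1+6\eta)\alpha,\beta)$-accurate. With $u=\alpha/r$, which does not depend on $G$, it is $((2+7\eta)\alpha,\beta)$-accurate.

### C. Optimality

**Theorem 2 (Lower bound).** Let $\alpha<\sigma/2$, $a=\alpha\sigma/(\sigma-\alpha)$ and $\ell_0=\log\frac1{2\beta}$. Then

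$$n^*\ge\max\left\{\Big(\ell_0+1-\sqrt{2\ell_0+1}\Big)\Big(\frac1{I(a)}-1\Big),\ \frac d\varepsilon\log\frac R{4\alpha}\right\}.$$

**Corollary 1.** The two-sided bound (1) holds. Moreover, for all $\alpha<\sigma$, all $\beta<1/2$ and all $d$,

$$n^*=O\Big((\ell+d)\,H(\alpha/3)+\frac d\varepsilon\log\frac R\alpha\Big).\tag{6}$$

### D. Unknown Tail Functions

**Theorem 3 (Adaptation).** Let $d=1$.

1. Suppose $\eta\le\eta_0$ and $\varepsilon\le\eta^2$, and set $L=\ell+C\eta^{-1}\log(1/\eta)$. There is an ε-DP algorithm depending only on $(n,\alpha,\beta,\varepsilon,R,\eta)$ that is $((1+C\eta)\alpha,\beta)$-accurate on $\mathcal P(G,R)$ for every $G$ satisfying (5). Here $C$ is a sufficiently large absolute constant.
2. For every $\varepsilon>0$ there is $\kappa>0$ with the following property. There exist α and two distributions $P_\pm\in\mathcal P(G_\pm,1)$, with $\alpha/\sigma_\pm$ as small as desired, such that for all sufficiently small β, no estimator using $\lceil(1+\kappa)\max_\pm N_\pm(\alpha)\rceil$ samples is $((1+\kappa)\alpha,\beta)$-accurate on both.

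In part 1 we may take $\eta=\max\{\sqrt\varepsilon,\ \ell^{-1/2},\ (2\ell/(bn))^{1/8}\}$, which does not involve $G$. If $n\ge N(\alpha)$, Lemma 1 gives $\ell/(bn)\le\alpha/\sigma$. One algorithm therefore attains the upper bound in (1), with some $\zeta\to0$, for all tail functions as $\varepsilon,\beta,\alpha/\sigma\to0$ at any relative rates.

## IV. Comparisons and Examples

### A. Comparison With the Earlier Bound

For $d=1$ and $\mathbb EZ^2=O(1)$, bound (6) reads

$$n^*=O\left(\log\frac1\beta\Big(\frac1{\alpha^2}+\frac{T(\alpha/3)}{\varepsilon\alpha}\Big)+\frac{\log(R/\alpha)}\varepsilon\right).$$

The confidence factor of [1] no longer multiplies the range term. Bound (6) differs from [1, Thm. 1] in two further ways. Both are necessary for a guarantee over the whole class $\mathcal P(G,R)$.

First, the truncated second moment cannot be replaced by a constant. If $\mathbb P(Z>t)=t^{-2}$ for $t\ge1$, then $T(\alpha)=1/\alpha$. For fixed $\varepsilon,\beta,R$, Theorem 2 and Lemma 1 give $n^*=\Omega(\alpha^{-2}\log(1/\alpha))$, whereas the expression in Table I is $O(\alpha^{-2})$.

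Second, $T$ must be evaluated below α. Let $Z=1+1/\alpha$ with probability $\alpha^2$, and $Z=1$ otherwise. Then $\mathbb EZ^2=O(1)$, $T(\alpha)=1$ and $a=\alpha+\alpha^2$. The large atom alone gives $\mathbb E\Phi(\lambda Z)\ge\lambda a-b\alpha^2$. Thus $I(a)\le b\alpha^2$ and $n^*=\Omega(1/(\varepsilon\alpha^2))$.

### B. Explicit Constants

The proof of Lemma 1 shows that only $\lambda\le b/T(\alpha)$ matter in the definition of $I$. In both examples below these values tend to zero with α.

*1) Gaussian tail function.* Let $Z$ be the absolute value of a standard normal variable. Put $t=\sqrt{2\log(1/\alpha)}$ and $q=\min\{1,\varepsilon/(2\alpha t)\}$. Then $T(\alpha)\sim t$ and $G(t)=o(\alpha)$. For the relevant λ, we have $\mathbb E\Phi(\lambda Z)\ge(1-o(1))\lambda^2/2$. At $\lambda=q\alpha$, we have $\mathbb E\Phi(\lambda Z)\le\lambda^2/2+\lambda G(t)$. Hence, uniformly in ε,

$$\frac1{I(\alpha)}\sim\frac{2}{q(2-q)\,\alpha^2}.$$

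Apart from the range term, privacy has no first-order cost on this class exactly when $\varepsilon\ge(2-o(1))\,\alpha\sqrt{2\log(1/\alpha)}$.

*2) Lévy-stable tail function.* Suppose $\mathbb P(Z>t)\sim ct^{-p}$ with $1<p<2$, and fix ε. Dominated convergence gives $\mathbb E\Phi(\lambda Z)\sim cK_{p,\varepsilon}\lambda^p$, where

$$K_{p,\varepsilon}=\int_0^s\frac{y^{1-p}}{\sqrt{1+y^2}}\,dy+\frac{s^{1-p}}{p-1}.$$

Therefore

$$\frac1{I(\alpha)}\sim\frac p{p-1}\,(pcK_{p,\varepsilon})^{1/(p-1)}\,\alpha^{-p/(p-1)}.$$

## V. Conclusion

We have determined the sample complexity of pure private mean estimation under an arbitrary tail function, and shown when the optimal constant can be reached without knowing that function. Optimality is minimax over $\mathcal P(G,R)$, so a fully specified parametric family may be easier. The leading constant is established when $\alpha/\sigma\to0$ and $d=o(\log(1/\beta))$. Exact constants outside this regime, and sharp adaptation for $d>1$, are not settled here.

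## Supplementary Material: Proofs

We repeatedly use the volume bound: a δ-separated subset of a ball of radius $t$ has at most $(1+2t/\delta)^d$ points. Also, $\|W_j\|$ has a Gamma law of shape $d$, so $\mathbb Ee^{t\|W_j\|}=(1-t)^{-d}$ for $t<1$.

### A. Proof of Lemma 1

The first branch of Φ is the larger exactly on $[0,s]$, and $\Phi(y)=y-1+e^{-\psi(y)}$. The function Φ is convex, nondecreasing and 1-Lipschitz. It satisfies

$$\Phi(y)\ge(y-b)_+,\qquad\Phi(y)\ge\tfrac13\min\{y,1\}^2,\qquad\Phi(y)\le y^2/2\ \text{ for }y\le s.\tag{7}$$

1\. Write $y=\|x\|$ and $f(x)=ty$ with $|t|\le1$. We need $e^{t\psi(y)}\le1+ty+\Phi(y)$. By convexity in $t$, it suffices to check $t=\pm1$. At $t=-1$ there is equality. At $t=1$, use $e^{\psi(y)}\le y+\sqrt{1+y^2}$.

2\. The function $z\mapsto\Phi(\lambda z)$ is an integral of the functions $(z-t)_+$, $t\ge0$, against a nonnegative measure.

3\. As a supremum of nondecreasing affine functions, $I$ is convex and nondecreasing. We have $I(0)=0$, and $I(\sigma)\le b$ by (7). This gives the linear bound. Concavity gives $b_{\kappa\varepsilon}\ge\kappa b_\varepsilon$. Comparing each branch then gives $\Phi_{\kappa\varepsilon}(\kappa y)\le\kappa\Phi_\varepsilon(y)$, so $I_{\kappa\varepsilon}\ge\kappa I_\varepsilon$.

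4\. Write $V(t)=\mathbb E\min\{Z,t\}^2$, and first take $t=T(\alpha)$. If $\lambda\ge b/t$, then $\mathbb E\Phi(\lambda Z)\ge\lambda G(b/\lambda)\ge\lambda\alpha$. If $\lambda\le b/t$, then $\mathbb E\Phi(\lambda Z)\ge\lambda^2V(t)/3$. Hence

$$I(\alpha)\le\min\{b\alpha/t,\ 3\alpha^2/(4V(t))\}\le1/H(\alpha).$$

Now take $t=T(\alpha/2)$. For $\lambda\le s/t$, we have $\mathbb E\Phi(\lambda Z)\le\lambda^2V(t)/2+\lambda\alpha/2$. The choice $\lambda=\min\{\alpha/(2V(t)),\ \varepsilon/(2t)\}$ gives $I(\alpha)\ge\lambda\alpha/4\ge1/(4H(\alpha/2))$. ∎

### B. Proof of Lemma 2

Put $D=\|X-\mu\|$ and $\tau=b\alpha/r\ge\alpha$, so that $\rho=2\tau/\eta$. Since $\Phi(y)/y$ is nondecreasing and $u_0\le\alpha/r$, we have $\mathbb E\Phi(rZ/\alpha)\le r$. Thus $J(\alpha/r)\le2\alpha$. By Lemma 1 and (7),

$$\mathbb E(D-\tau)_+\le\alpha,\qquad\mathbb E\min\{D,\tau\}^2\le3\alpha^2/r.$$

In particular $\mathbb ED\le2\tau$, and Markov's inequality gives $\mathbb P(D>\rho)\le\eta$. Also

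$$\mathbb E\min\{D,\rho\}^2\le3\alpha^2/r+2\rho\alpha\le7\alpha^2/(\eta r).$$

Suppose $\|c-\mu\|\le3\rho$, and let $\xi=\Pi(X-c)-(\mu-c)$. The projection moves $X-c$ by at most $(D-\rho)_+$. Hence $\|\mathbb E\xi\|\le\alpha$ and $\|\xi\|\le\min\{2D,7\rho\}$.

Apply Bernstein's inequality to each functional in a $1/2$-net of the dual unit sphere, and use $L/n_1\le r/\eta$. Except with probability $5^de^{-L}$, the average of $n_1$ copies of ξ differs from $\mathbb E\xi$ by

$$O\left(\sqrt{\frac{\alpha^2L}{\eta rn_1}}+\frac{\rho L}{n_1}\right)=O(\alpha/\eta^2).$$

Except with probability $2^de^{-L}$, we have $\|W_1\|\le2L$, and the noise in (3) is then at most $16\alpha/\eta^2$. The total error is at most $\alpha/\eta^3$ when $\eta_0$ is small.

Finally, put $w=1/\lambda-u$ and $z=\alpha/\eta^3$. Since $\|Y\|\le D+z$, convexity gives

$$\Phi(\lambda\|Y\|)/\lambda\le u\Phi(D/u)+w\Phi(z/w).$$

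Here $z/w\le r/\eta^4\le s$, so $w\Phi(z/w)\le z^2/(2w)\le\eta\alpha$. Together with $wr\le2\eta\alpha$, this proves (4). ∎

### C. Proof of Lemma 3

Let $K=|\Theta|$ and $t=b/r\ge\eta^{-8}$. Then $K\le(1+16t/\eta^2)^d\le(17t^{5/4})^d$. Since $\varepsilon n\ge2tL$ and $L\ge d$,

$$\log(1/\gamma)=2\eta^2\varepsilon n\ge4t^{3/4}L\ge L+\log K.$$

Thus $\gamma\le e^{-L}/K$. Also $m\ge1$.

*Privacy.* Let $q_c$ be the output distribution of $M_c$. Merge the two actions associated with $c$, so that the pair $(c,\theta)$ has weight

$$w(c,\theta)=A(o_c)\,q_c(\theta)+B(o_c)/K.$$

Use primes for a neighboring dataset. If $o_c,o_c'\ge2m$, then $A$ vanishes at both counts and $w'\le e^\varepsilon w$.

Otherwise both counts are at most $3m$, where $B=e^{-L}$. The function $\log(A+\gamma)$ is $\eta\varepsilon$-Lipschitz, so

$$A(o_c')-A(o_c)\le(e^{\eta\varepsilon}-1)\big(A(o_c)+\gamma\big).\tag{8}$$

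Using $q_c'\le\min\{1,e^{\varepsilon_1}q_c\}$ and $\gamma\le e^{-L}/K$, we obtain $w'\le e^{\varepsilon_1+\eta\varepsilon}w$.

Now consider the total weight $\Omega=w_0+\sum_c(A(o_c)+B(o_c))$. Only centers within $2\rho$ of the new entry can gain weight, and there are at most $5^d$ of them. For each, $A$ obeys (8), and $B$ gains at most $\varepsilon e^{-L}\le(e^{\eta\varepsilon}-1)e^{-L}/\eta$. Therefore

$$\Omega'-\Omega\le(e^{\eta\varepsilon}-1)\Big(\sum_cA(o_c)+w_0\Big)\le(e^{\eta\varepsilon}-1)\,\Omega .$$

The same holds with the datasets exchanged. Every normalized weight thus changes by a factor of at most $e^{\varepsilon_1+2\eta\varepsilon}$.

*Accuracy.* By Lemma 2 and the binomial Chernoff bound, at most $m$ samples are farther than ρ from μ, except with probability $e^{-\eta n/3}\le e^{-L}$. On this event, a center within ρ of μ has $o_c\le m$. Hence $\Omega\ge1-\gamma\ge1/2$.

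A center farther than $3\rho$ from μ has $o_c\ge n-m$, so $A(o_c)=0$ and $B(o_c)\le e^{-L-(1-8\eta)\varepsilon n}$. Since $|\mathcal N|\le(1+2R/\rho)^d\le(R/\alpha)^d$, these centers have total weight at most $e^{-L}$ by (2). There are at most $7^d$ other centers. Select therefore runs $M_c$ at one of them, except with probability $2(w_0+(7^d+1)e^{-L})$.

These nearby centers form a deterministic set. A union bound over the failure events of their algorithms adds $7^d\beta_1$, although the selected center depends on the sample. Summing the three contributions proves the claim. ∎

### D. Proof of Theorem 1

By Lemma 1(3), condition (5) with $C$ large implies (2) at the reduced privacy level. We write ε for that level in the rest of the proof.

The average in (3) has sensitivity at most $8\rho/n_1$, and the sum in step 2 has sensitivity at most ε. By the triangle inequality for the noise density, each step is ε-DP. They read disjoint samples, so $M_c$ is ε-DP. Lemma 3 gives privacy $(1+2\eta)\varepsilon$, as required.

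Fix $c$ with $\|c-\mu\|\le3\rho$, and condition on a successful pilot. Put $Y_i=X_i-\tilde\mu$, $\nu=\mu-\tilde\mu$, $F=\mathbb E\Phi(\lambda\|Y\|)$ and

$$S=\sum_{i>n_1}\big(\Psi(\lambda Y_i)-\lambda\nu\big).$$

Then $\hat\theta-\mu=(S+W_2)/(\lambda n_2)$. Lemma 1(1) gives $\mathbb Ee^{f(S)}\le e^{n_2F}$ for every unit functional $f$. Summing over an η-net of the dual unit sphere, and using the independence of $W_2$, gives

$$\mathbb Ee^{(1-\eta)\|S+W_2\|}\le(3/\eta)^d\,\eta^{-d}\,e^{n_2F}.$$

By Markov's inequality and (4), except with probability $(3/\eta^2)^de^{-L}$,

$$\|\hat\theta-\mu\|\le\frac{F+r}{(1-\eta)\lambda}\le\frac{J(u)+3\eta\alpha}{1-\eta}.$$

For the two choices of $u$, we have $J(u)\le\alpha$ and $J(u)\le2\alpha$. In either case $\|\hat\theta-c\|\le4\rho$, so rounding adds at most $\eta\alpha$. This gives the stated errors. By Lemmas 2 and 3, the failure probability is at most

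$$7^d\big(2\cdot5^d+(3/\eta^2)^d+9/\eta\big)e^{-L}\le\eta^{-3d}e^{-L}=\beta.\qquad∎$$

### E. Proof of Theorem 2

*Range term.* The ball of radius $R$ contains at least $(R/2\alpha)^d$ points at pairwise distances above $2\alpha$. The point masses at them belong to $\mathcal P(G,R)$. By group privacy, on any fixed dataset an accurate algorithm gives probability at least $e^{-\varepsilon n}/2$ to each of the disjoint α-balls around these points. Hence $\varepsilon n\ge d\log(R/4\alpha)$.

*Two distributions.* Fix $a'\in(a,\sigma)$ close to $a$, and write $I=I(a')$. The concave function $\lambda a'-\mathbb E\Phi(\lambda Z)$ has positive slope at zero and tends to $-\infty$. It therefore has a maximizer $\lambda>0$, at which

$$\mathbb E\,Z\Phi'_-(\lambda Z)\le a'\le\mathbb E\,Z\Phi'_+(\lambda Z).$$

Call an observation *marked* if $\lambda Z>s$ and unmarked if $\lambda Z<s$. When $\lambda Z=s$, mark it at random with a fixed probability. Write $\psi=\psi(\lambda Z)$, and set

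$$(U,w)=\begin{cases}(\tanh\psi,\ 1/\cosh\psi)&\text{if unmarked},\\(1,\ e^{-\varepsilon/2})&\text{if marked}.\end{cases}$$

The marking probability can be chosen so that $\mathbb EZU=a'$. In both cases $\lambda ZU-\Phi(\lambda Z)=1-w$, so $\mathbb Ew=1-I$.

Under $P_\pm$, draw $Z$ and its mark, and then a sign $\xi\in\{-1,1\}$ with conditional mean $\pm U$. Observe $X=\kappa\xi Z\mathbf e$, where $\mathbf e$ is a unit vector and $\kappa=\sigma/(\sigma+a')$. The means are $\mu_\pm=\pm\kappa a'\mathbf e$, and $\alpha<\kappa a'\le R$. Moreover,

$$\|X-\mu_\pm\|\le\kappa(Z+a')=\kappa Z+(1-\kappa)\sigma.$$

Convexity and $(\sigma-t)_+\le G(t)$ show that both distributions belong to $\mathcal P(G,R)$.

*Change of measure.* Let $\phi\ge0$ be a function of one sign whose two values are within a factor $e^\varepsilon$ of each other. Given $Z$ and the mark,

$$\mathbb E_\pm\phi(\xi)\ge\frac w2\sum_{\xi=\pm1}\phi(\xi)e^{\pm\xi\psi}.\tag{9}$$

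For an unmarked observation this is an equality. For a marked one it reads $\phi(\pm1)\ge\frac12\big(\phi(\pm1)+e^{-\varepsilon}\phi(\mp1)\big)$, which holds by assumption.

Let $Q$ reweight the law of $Z$ and its mark by $w/(1-I)$, and attach an independent uniform sign. Let φ now be the probability, given the dataset, that the algorithm returns a point within α of $\mu_+$. By privacy, both φ and $1-\phi$ have the ratio property in every sign. Nonnegative linear combinations preserve this property, so (9) can be applied one coordinate at a time. With $\Sigma=\sum_i\xi_i\psi_i$, we obtain

$$2\beta\ge\mathbb E_-\phi+\mathbb E_+(1-\phi)\ge(1-I)^n\,\mathbb E_Q\big[\phi e^{-\Sigma}+(1-\phi)e^{\Sigma}\big]\ge(1-I)^n\,\mathbb E_Qe^{-|\Sigma|}.$$

Put $y=nI/(1-I)$, so that $(1-I)^n\ge e^{-y}$. Since $1/w\ge1+\psi^2/2$, we have $w\psi^2\le2(1-w)$, and hence $\mathbb E_Q\Sigma^2\le2y$. Jensen's inequality gives $2\beta\ge e^{-y-\sqrt{2y}}$. Equivalently, $y\ge\ell_0+1-\sqrt{2\ell_0+1}$. Let $a'\downarrow a$ and use the continuity of $I$ on $(0,\sigma)$. ∎

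### F. Proof of Corollary 1

Take $\eta=\max\{(\alpha/\sigma)^{1/8},\sqrt{d/\ell}\}$ and apply Theorem 1 at accuracy $\alpha/(1+6\eta)$. Then $L\le(1+3\eta)\ell$. By Lemma 1(3), the third term of (5) is at most the first. Rounding $n$ up is negligible because $N\ge\ell\sigma/\alpha$. This proves the upper bound in (1).

In Theorem 2, we have $a=(1+O(\eta))\alpha$ and $I(a)=O(\eta)$, and the factor involving $\ell_0$ is $(1-O(\eta))\ell$. The loss $(d/\varepsilon)\log4$ in the range term is $O(\eta\ell/I(a))$, since $I(a)\le\varepsilon/2$. This proves the lower bound.

For (6), apply Theorem 1 at accuracy $2\alpha/3$ with a fixed small η, and use parts 3 and 4 of Lemma 1. ∎

### G. Proof of Theorem 3, Part 1

As before, it suffices to assume (2) and obtain privacy $(1+O(\eta))\varepsilon$. We replace only step 2 of $M_c$. Let

$$\Lambda=\{r/(j\eta\alpha):j=1,\dots,\lfloor2/\eta\rfloor\}.$$

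For the accuracy statements, condition on a successful pilot and put $Y=X-\tilde\mu$ and $\nu=\mathbb EY$. Then $|\nu|\le\alpha/\eta^3$. By (4) with $u=u_0$, some unknown $\lambda_*\in\Lambda$ satisfies

$$\mathbb E\Phi(\lambda_*|Y|)+r\le(1+3\eta)\lambda_*\alpha.\tag{10}$$

*A score for each pair of scales.* For $\lambda,\lambda'\in\Lambda$, let $\bar\lambda$ be their harmonic mean. Let $v$ be $y$ clipped to $[-s/\lambda,\ s/\lambda']$, and put

$$\chi(y)=v+\tfrac14(\lambda-\lambda')v^2 .$$

Since $s\le\varepsilon\le\eta^2$, we have $\max\{\lambda,\lambda'\}|v|\le2\eta$. The clipping interval has length $2s/\bar\lambda$. Hence the range of $\bar\lambda\chi$ has length at most $\varepsilon'=2s(1+\eta)=(1+O(\eta))\varepsilon$.

Taylor expansion, together with $\bar\lambda\le(\lambda+\lambda')/2$ and $\bar\lambda\le2\lambda$, gives

$$\frac{e^{\bar\lambda\chi}-1}{\bar\lambda}=v+\Big(\frac{\lambda-\lambda'}4+\frac{\bar\lambda}2\Big)v^2+O(\eta)\bar\lambda v^2\le v+(1+O(\eta))\frac{\Phi(\lambda|v|)}\lambda .$$

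Also $\Phi(\lambda|y|)\ge\Phi(\lambda|v|)+\lambda(v-y)_+$, with equality when $y<-s/\lambda$. This proves the first inequality below. The second follows by exchanging λ with $\lambda'$ and $y$ with $-y$, which changes the sign of χ:

$$\begin{aligned}e^{\bar\lambda\chi(y)}&\le1+\bar\lambda\big[y+(1+O(\eta))\Phi(\lambda|y|)/\lambda\big],\\ e^{-\bar\lambda\chi(y)}&\le1+\bar\lambda\big[-y+(1+O(\eta))\Phi(\lambda'|y|)/\lambda'\big].\end{aligned}\tag{11}$$

Define

$$U_{\lambda\lambda'}(\theta)=\bar\lambda\sum_{i>n_1}\Big[\chi(Y_i)-\theta+\frac r2\Big(\frac1\lambda-\frac1{\lambda'}\Big)\Big],\qquad U(\theta)=\min_{\lambda\in\Lambda}\max_{\lambda'\in\Lambda}U_{\lambda\lambda'}(\theta).$$

The last term in the bracket equals both $r/\lambda-r/\bar\lambda$ and $r/\bar\lambda-r/\lambda'$. By (10) and (11), there is therefore $\alpha_1=(1+O(\eta))\alpha$ such that

- $\mathbb Ee^{U_{\lambda_*\lambda'}(\theta)}\le e^{-L}$ for all $\lambda'$ and all $\theta\ge\nu+\alpha_1$;
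- $\mathbb Ee^{-U_{\lambda\lambda_*}(\theta)}\le e^{-L}$ for all λ and all $\theta\le\nu-\alpha_1$.

Since $\min_\lambda U_{\lambda\lambda_*}\le U\le\max_{\lambda'}U_{\lambda_*\lambda'}$, it follows that

$$\mathbb Ee^{\pm U(\theta)}\le(2/\eta)e^{-L}\qquad\text{when }\pm(\theta-\nu)\ge\alpha_1.\tag{12}$$

On every dataset, $U$ is continuous and decreasing and has a zero. Each value $U(\theta)$ has sensitivity at most $\varepsilon'$.

*Releasing the zero.* Cut the line at the multiples of $\eta\alpha$ in $[-2\alpha/\eta^3,2\alpha/\eta^3]$. This gives at most $5/\eta^4$ closed cells. Let $z_j$ be the minimum of $|U|$ on cell $j$. The usual exponential mechanism would lose a factor of two through its normalization, so we flatten its weights near the top. Put

$$z_*=\eta^{-1}\log(5/\eta^5),\qquad g(z)=\eta z+(1-\eta)(z-z_*)_+ .$$

Choose cell $j$ with probability proportional to $e^{-g(z_j)}$, and let $\hat\theta$ be $\tilde\mu$ plus a finite endpoint of that cell.

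The total weight is at least one, because some $z_j$ is zero. When one entry changes, each weight grows by a factor of at most $e^{\varepsilon'}$, and by at most $e^{\eta\varepsilon'}$ if $z_j\le z_*$. The cells with $z_j>z_*$ have total weight at most η. The total weight therefore grows by a factor of at most $e^{\eta\varepsilon'}+2\eta\varepsilon'\le e^{3\eta\varepsilon'}$. Hence this step is $(1+3\eta)\varepsilon'$-DP.

Given the data, cell $j$ is chosen with probability at most $e^{z_*-z_j}$. If the cell lies to the right of $\nu+\alpha_1$ and has left endpoint θ, then $z_j\ge-U(\theta)$. Cells to the left are symmetric. By (12), the chosen cell misses $[\nu-\alpha_1,\nu+\alpha_1]$ with probability at most $10\eta^{-5}e^{z_*-L}$. Otherwise it is a bounded cell, and $|\hat\theta-\mu|\le\alpha_1+\eta\alpha$. Rounding and Lemmas 2 and 3 now give the claim with the stated $L$. ∎

### H. Proof of Theorem 3, Part 2

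We use Chernoff's theorem [20]. For distributions $P,Q$ on a finite set, the least sum of the two testing errors from $n$ samples is $e^{-n(\mathrm{Ch}+o(1))}$, where $\mathrm{Ch}=-\inf_{0<t<1}\log\sum_xP(x)^tQ(x)^{1-t}$.

As $h\to0$,

$$c_h:=\max_{|t|\le1}\{\cosh h+t\sinh h-e^{th}\}=\frac{h^2}2+\frac{h^4}{18}+o(h^4).$$

Consequently, for small $h>0$,

$$\sum_\pm\sqrt{2e^{\pm h}c_h-c_h^2}=2h+\frac{h^3}9+o(h^3)<2\sinh h .$$

We can therefore fix a small $h$ and a number $c'$ slightly above $c_h$ such that $a_\pm=\sqrt{2e^{\pm h}c'-c'^2}$ satisfy

$$a_++a_-<2\sinh h,\qquad\lambda_\pm:=\frac{a_\pm}{e^{\pm h}-c'}\le s .$$

Put $\Delta=a_+-a_-$. Choose $\kappa>0$ with $(1+\kappa)c_h<c'$ and $2(1+\kappa)a_+<2\sinh h+\Delta$.

For small $p>0$, let $P_\pm$ put mass $pe^{\pm h}$ at 1. Let $P_-$ also put mass $p^2$ at $-\Delta/p$. Each distribution divides its remaining mass equally between $p^{2/3}$ and $-p^{2/3}$. Let $Z_\pm=|X-\mu_\pm|$ under $P_\pm$ define $G_\pm$, and take $\alpha=pa_+$.

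Then $\alpha/\sigma_\pm\to0$ as $p\to0$. The means differ by $p(2\sinh h+\Delta)>2(1+\kappa)\alpha$. Direct expansion gives $\mathrm{Ch}=(c_h+o(1))p$ and

$$\frac{I_\pm(\alpha)}p\ge\frac{\lambda_\pm\alpha-\mathbb E\Phi(\lambda_\pm Z_\pm)}p\longrightarrow\lambda_\pm a_\pm-e^{\pm h}\Big(\sqrt{1+\lambda_\pm^2}-1\Big)=c'.$$

Fix any sufficiently small $p$, so that $(1+\kappa)\mathrm{Ch}<\min_\pm I_\pm(\alpha)$. For small β we have $N_\pm(\alpha)=\ell/I_\pm(\alpha)$. At the stated sample size, every test then has error sum at least $\beta^{1-\delta}$ for some fixed $\delta>0$, and this exceeds $2\beta$ for small β. An estimator accurate on both distributions would give a test with error sum at most $2\beta$, a contradiction. ∎
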